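\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{An optimal vector-contraction inequality\\ for every distribution of the multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurer's vector-contraction inequality is extended on both sides. On the right
the multipliers may have any nontrivial centered distribution, and the best
constant is determined. On the left the Rademacher sum of scalar losses may be
replaced by any sum of martingale differences whose increments have moments
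bounded by an explicit growth function of that distribution. The constant is
then universal, and for every distribution the growth function is optimal up to
a universal factor. Applications are given to vector-valued losses and to
regression with vector-valued noise.
\end{abstract}

\section{Introduction}

Contraction inequalities serve to remove the loss function from a Rademacher
complexity. For classes of vector-valued functions the standard tool is the
following theorem of Maurer \cite{Maurer}. Throughout, the letter $\epsilon$,
with any indices, denotes independent Rademacher variables.

\begin{theorem}
\label{Theorem Maurer}For every nontrivial, symmetric and sub-gaussian $X$
there is $C<\infty$ with the following property. If $\cS$ is countable and
$\psi_i:\cS\to\R$, $\phi_i:\cS\to\ell_2$ satisfy
$|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$, then, with independent
copies $X_{ik}$ of $X$,
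\begin{equation*}
\E\sup_{s\in\cS}\sum_{i=1}^n\epsilon_i\psi_i(s)\le
C\,\E\sup_{s\in\cS}\sum_{i,k}X_{ik}\phi_i(s)_k .
\end{equation*}
One can take $C=\sqrt2$ for Rademacher and $C=\sqrt{\pi/2}$ for standard normal
$X$.
\end{theorem}

The left hand side is the same for every $X$, and its terms are scalar and
almost surely Lipschitz. This is restrictive when the loss has values in $\R^m$,
or when it is multiplied by a noise vector. One can then condition on the
direction of the noise and pay a factor $\sqrt m$. Or one can pass to a Gaussian
comparison theorem and accept unbounded multipliers, which Theorem
\ref{Theorem Maurer} was designed to avoid. So it is natural to ask which
processes can stand on the left for a given $X$.

We answer this question in terms of moments, for every nontrivial centered $X$.
There is a sequence $a_X(p)$, computed from the expected maxima of independent
copies of $X$, such that for independent centered processes $W_i$ the condition
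\begin{equation*}
\|W_i(s)-W_i(s')\|_{L_p}\le a_X(p)\,\|\phi_i(s)-\phi_i(s')\|,\qquad p=1,2,\dots
\end{equation*}
implies
\begin{equation}
\E\sup_{s\in\cS}\sum_{i=1}^nW_i(s)\le
C\,\E\sup_{s\in\cS}\sum_{i,k}X_{ik}\phi_i(s)_k  \label{eq intro}
\end{equation}
with a constant $C$ which does not depend on $X$. No faster growth of the
moments can be allowed. The variable $X$ need not be symmetric or sub-gaussian,
and its tails need have no regularity. The $W_i$ may also be martingale
differences, and any penalty may be added inside the two suprema.

For bounded $X$ the sequence $a_X$ is bounded, as in Theorem
\ref{Theorem Maurer}. For normal $X$ it is of order $\sqrt p$, and
(\ref{eq intro}) with $n=1$ is Talagrand's sub-gaussian comparison theorem
\cite{Talagrand87}. These two results are thus the extreme cases of one
inequality. We deduce the order of the best constant for $\R^m$-valued losses,
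for all $X$ and $m$, and for $m=1$ we find its exact value. The universal
constant in (\ref{eq intro}) is large. For scalar losses one should use the exact
constant, which for Rademacher variables remains $\sqrt2$.\bigskip

Theorem \ref{Theorem Maurer} was adapted to stable multipliers and $\ell_p$-norms
by Zatarain-Vera \cite{Zatarain}. Foster and Rakhlin \cite{Foster} treat
$\ell_\infty$-Lipschitz losses, with worst-case complexities on the right. Both
papers concern scalar losses. More general left hand sides have been studied for
particular multipliers. In the Gaussian case the version of Talagrand's theorem
with a penalty is due to Liu \cite{Liu} and van Handel \cite{vanHandel}.
Lata\l a and Tkocz \cite{LatalaTkocz}, extending \cite{Talagrand94}, prove a
comparison theorem under a weaker hypothesis on the increments than ours. They
require regularly growing moments of $X$, which excludes bounded variables, and
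their constant depends on the regularity. Bednorz and Martynek
\cite{BednorzMartynek} compare two Rademacher processes by the methods of
\cite{BednorzLatala}. For multipliers with log-concave tails there are recent
characterizations of the right hand side \cite{BMM,HWW}. Our lower bound for it
uses only the Euclidean distance, but it applies to every distribution.

Several ideas in the proof are borrowed. The replacement of one term at a time
comes from \cite{Meir} and \cite{Maurer}. Chaining along averages over balls and
fixing the law of the maximizer belong to the theory of majorizing measures of
Fernique and Talagrand (see \cite{Talagrand87,Liu}). The link between an expected
supremum and the integrated error of a least-squares estimator is taken from
Zadik's proof of the majorizing measure theorem, as described in
\cite{LiuZadik}. The main additional step is to construct, below any given $X$ in
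the convex order, a noise which hides all shifts of Euclidean length of order
$a_X(p)$, up to a factor $2^p$. A direct testing argument then replaces the
information-estimation inequalities of \cite{LiuZadik}. Apart from textbook facts
we use only the Khintchine inequalities, with Szarek's constant \cite{Szarek}:
\begin{equation}
\E\Big|\sum_k\epsilon_kw_k\Big|\ge\frac{\|w\|}{\sqrt2},\qquad
\Big\|\sum_k\epsilon_kw_k\Big\|_{L_p}\le\sqrt p\,\|w\|. \label{eq Khintchine}
\end{equation}

\section{The contraction inequality}

Let $X$ be integrable, centered and not almost surely zero, and let
$\bX=(X_1,X_2,\dots)$ consist of independent copies of $X$. We set $V=\ell_2$ if
$\E X^2<\infty$. Otherwise $V$ is the space of finitely supported sequences. In
both cases $\|.\|$ is the Euclidean norm, and
$\langle\bX,w\rangle=\sum_kX_kw_k$ converges in $L_1$ for $w\in V$. The letters
$p$ and $q$ denote positive integers. Define
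\begin{equation*}
M_q=\min\Big\{\E\max_{j\le2^q}X_j,\ \E\max_{j\le2^q}(-X_j)\Big\},\qquad
a_X(p)=\min_{1\le q\le p}\sqrt{\frac pq}\;M_q .
\end{equation*}
We call $a_X$ the \textit{growth function} of $X$. We also need the number
\begin{equation*}
\kappa_X=\inf\big\{\E|\langle\bX,w\rangle-t|:w\in V,\ \|w\|=1,\ t\in\R\big\}.
\end{equation*}

Let $\cS$ be a nonempty countable set, let $\phi_1,\dots,\phi_n:\cS\to V$, and
let $b(p)$ be a nonnegative sequence. Integrable processes $W_1,\dots,W_n$ indexed
by $\cS$ will be called \textit{$b$-Lipschitz} if they are adapted to a filtration
$(\Sigma_i)$, and for all $i,s,s'$ and $p$
\begin{equation*}
\E[W_i(s)|\Sigma_{i-1}]=0,\qquad
\E\big[|W_i(s)-W_i(s')|^p\,\big|\,\Sigma_{i-1}\big]^{1/p}\le
b(p)\|\phi_i(s)-\phi_i(s')\|.
\end{equation*}
For independent processes the conditioning can be omitted. Our main result
concerns the inequality
\begin{equation}
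\E\sup_{s\in\cS}\Big(\sum_iW_i(s)+f(s)\Big)\le
\E\sup_{s\in\cS}\Big(C\sum_{i,k}X_{ik}\phi_i(s)_k+f(s)\Big),  \label{eq main}
\end{equation}
where $f:\cS\to\R$ is arbitrary and the $X_{ik}$ are independent copies of $X$.

\begin{theorem}
\label{Theorem Main}Let $X$ be nontrivial and centered.

(i) Inequality (\ref{eq main}) holds with $C=2\cdot10^5$ whenever the $W_i$ are
$a_X$-Lipschitz.

(ii) Let $\xi$ be any symmetric variable with finite moments
$b(p)=\|\xi\|_{L_p}$. The least $C$ such that (\ref{eq main}) holds for all
$n,\cS,\phi_i,f$ and all $b$-Lipschitz processes satisfies
\begin{equation*}
\frac1{256}\,\sup_p\frac{b(p)}{a_X(p)}\le C\le
2\cdot10^5\,\sup_p\frac{b(p)}{a_X(p)}.
\end{equation*}

(iii) We have $\kappa_X>0$. If $W_i=\epsilon_i\psi_i$ with
$|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|$, then (\ref{eq main}) holds
with $C=1/\kappa_X$, and this constant is best possible.

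The lower bounds on $C$ in (ii) and (iii) remain valid if only $f=0$ is allowed.
\end{theorem}

Part (iii) contains Theorem \ref{Theorem Maurer} with its constants. Indeed, for
symmetric $X$ the infimum over $t$ is attained at zero, so $\kappa_X=1/\sqrt2$ for
Rademacher and $\kappa_X=\sqrt{2/\pi}$ for normal variables. In the symmetric case
the sufficiency of $1/\kappa_X$ is implicit in Maurer's proof. Centering cannot be
dispensed with, as one sees from a set $\cS$ with one element.

From now on we write $a=a_X$ and put $a(0)=0$. Clearly $a(p)/\sqrt p$ is
nonincreasing. Since $M_q$ is nondecreasing and
$a(p+1)=\min\{\sqrt{1+1/p}\,a(p),M_{p+1}\}$, the sequence $a$ is nondecreasing. In
particular
\begin{equation}
a(kp)\le\sqrt k\,a(p),\qquad a(p+q)\le a(p)+a(q),\qquad
a(1)=\tfrac12\E|X_1-X_2|>0.  \label{eq growth}
\end{equation}

\begin{corollary}
\label{Corollary Vector}Let $C_m(X)$ be the least constant such that
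\begin{equation*}
\E\sup_{s\in\cS}\sum_{i}\sum_{j=1}^m\epsilon_{ij}\psi_i(s)_j\le
C_m(X)\,\E\sup_{s\in\cS}\sum_{i,k}X_{ik}\phi_i(s)_k
\end{equation*}
whenever $\psi_i:\cS\to\R^m$ and $\phi_i:\cS\to V$ satisfy
$\|\psi_i(s)-\psi_i(s')\|\le\|\phi_i(s)-\phi_i(s')\|$. Then
\begin{equation*}
\frac1{\sqrt2}\,\frac{\sqrt m}{a(m)}\le C_m(X)\le
2\cdot10^5\,\frac{\sqrt m}{a(m)}.
\end{equation*}
\end{corollary}

\begin{proof}
For a unit vector $w\in\R^m$, (\ref{eq Khintchine}) and Cauchy-Schwarz give
\begin{equation*}
\Big\|\sum_j\epsilon_jw_j\Big\|_{L_p}\le\sqrt{\min\{p,m\}}\le
\frac{\sqrt m}{a(m)}\,a(p),
\end{equation*}
so the upper bound follows from (i). For the lower bound let $n=1$, $q\le m$,
$\cS=\{-1,1\}^q$, $\psi_1(s)=s$ and $\phi_1(s)=\pm\sqrt{2q}\,e_s$. Here the $e_s$
are distinct coordinate vectors, and the sign is the one which attains the
minimum in $M_q$. The inequality reads $q\le C_m(X)\sqrt{2q}\,M_q$. Now maximize
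over $q$.
\end{proof}

In learning theory $\cS$ is a class of functions $g:\mathcal X\to V$, and one
takes $\phi_i(g)=Lg(x_i)$ and $\psi_i(g)=h_i(g(x_i))$ for $L$-Lipschitz maps
$h_i:V\to\R^m$.

\section{Examples}

\subsection{Dependence on the output dimension}

By Corollary \ref{Corollary Vector} the constant is bounded in $m$ if and only if
$\inf_qM_q/\sqrt q>0$. So what vector-valued losses require of $X$ is a Gaussian
bound from below.

Let $X$ be symmetric with $\Pr\{|X|>t\}=\exp(-t^\alpha)$, where $\alpha\ge2$. Then
$M_q$ is of order $q^{1/\alpha}$, so $a(p)$ is of order $p^{1/\alpha}$ and $C_m(X)$
is of order $m^{1/2-1/\alpha}$. All of this is uniform in $\alpha$, up to and
including the Rademacher limit $\alpha\to\infty$. For the tail $\exp(1-e^t)$ the
order of $C_m(X)$ is $\sqrt m/\ln(1+m)$. For a centered one-sided exponential
variable it is $\sqrt m$, because the lighter of the two tails decides.

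\subsection{Between Rademacher and Gaussian averages}

Let $X=m^{-1/2}(\epsilon_1+\dots+\epsilon_m)$ and $q\le m$. Split the sum into $q$
blocks of at least $m/(2q)$ terms. The $l$-th block is distributed as a random sign
times an independent modulus, whose mean $c_l$ is at least $1/(2\sqrt q)$ by
(\ref{eq Khintchine}). By Jensen's inequality $M_q$ does not increase if the moduli
are replaced by their means. With probability at least $1-1/e$ one of $2^q$ copies
has only positive signs. Hence $M_q\ge(1-2/e)\sum_lc_l\ge\sqrt q/8$, and
$a(p)\ge\sqrt{\min\{p,m\}}/8$.

For processes which are $b$-Lipschitz with $b(p)=\sqrt{\min\{p,m\}}$ we obtain,
with a universal $C'$,
\begin{equation}
\E\sup_{s}\Big(\sum_iW_i(s)+f(s)\Big)\le
\E\sup_{s}\Big(\frac{C'}{\sqrt m}\sum_{i,k}\sum_{j=1}^m
\epsilon_{ijk}\phi_i(s)_k+f(s)\Big).  \label{eq repeated}
\end{equation}
For $f=0$ and $W_i=\sum_j\epsilon_{ij}\psi_i(\cdot)_j$ as in Corollary
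\ref{Corollary Vector}, this particular inequality can also be deduced from
Theorem 3 in \cite{BednorzMartynek}.

Let $f=0$, and write $R$ and $G$ for the Rademacher and Gaussian averages of the
$\phi_i$. The right hand side of (\ref{eq repeated}) is at most
$C'\min\{\sqrt m\,R,\sqrt{\pi/2}\,G\}$. So, up to a constant, it is never worse
than either method mentioned in the introduction. It can be much better than
both. Take $n=1$ and
$\phi_1(\cS)=(m^{-1/2}\{-1,1\}^m)\times\{e_1,\dots,e_N\}$ with $\ln N\ge m^2$. Then
it is at most $2C'\sqrt m$, while $\sqrt m\,R$ and $G$ are at least of order $m$.

\subsection{Regression with vector-valued noise}

Let $h$ be an $L$-Lipschitz map from $\ell_2$ to a separable Hilbert space. We
observe $y_i=h(g^*(x_i))+\xi_i$, where $g^*$ belongs to a countable class
$\mathcal G$. The $\xi_i$ are independent and centered, with
$\|\xi_i\|\le\nu\sqrt m$ and $\|\langle\xi_i,w\rangle\|_{L_p}\le\nu\sqrt p\,\|w\|$.
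Their coordinates may be dependent. Put $\delta_i(g)=h(g(x_i))-h(g^*(x_i))$ and
$D(g)=\sum_i\|\delta_i(g)\|^2$.

A least-squares estimator $\hat g$ satisfies
$D(\hat g)\le4\sum_i\langle\xi_i,\delta_i(\hat g)\rangle-D(\hat g)$. So
(\ref{eq repeated}) with $f=-D$ gives the localized bound
\begin{equation*}
\E D(\hat g)\le\E\sup_{g\in\mathcal G}\Big(\frac{4C'\nu L}{\sqrt m}
\sum_{i,j,k}\epsilon_{ijk}\,g_k(x_i)-D(g)\Big),
\end{equation*}
in which the multipliers are bounded and their variance does not grow with $m$.

\section{Proof of the inequality}

Until the final induction $\cS$ is finite, $\phi:\cS\to V$ is a single map, and
$d(u,v)=\|\phi(u)-\phi(v)\|$. We begin with what can be gained from two points.

\begin{lemma}
\label{Lemma Two}We have $\kappa_X\ge a(1)/\sqrt2$. For $f:\cS\to\R$ and
$u,v\in\cS$,
\begin{equation*}
\E\max_s\big(\langle\bX,\phi(s)\rangle+f(s)\big)\ge
\tfrac12\big(f(u)+f(v)+\kappa_X\,d(u,v)\big).
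\end{equation*}
\end{lemma}

\begin{proof}
Let $\bX'$ be an independent copy of $\bX$ and $\|w\|=1$. The triangle inequality,
Jensen's inequality and (\ref{eq Khintchine}) give
\begin{equation*}
2\E|\langle\bX,w\rangle-t|\ge\E|\langle\bX-\bX',w\rangle|
=\E\Big|\sum_k\epsilon_k|X_k-X_k'|w_k\Big|\ge\frac{2a(1)}{\sqrt2}.
\end{equation*}
For the second claim restrict the maximum to $\{u,v\}$, and use
$\max\{x,y\}=(x+y+|x-y|)/2$ and $\E X=0$.
\end{proof}

Next we replace $X$ by a smoother variable. Let $Q$ and $U$ be independent, where
$\Pr\{Q=q\}=2^{-q}$ for $q\ge1$ and $U$ has the density $\frac32(1-|x|)_+^2$. Define
\begin{equation*}
Z=a(Q)\,U,
\end{equation*}
and let $\bZ=(Z_1,\dots,Z_K)$ consist of independent copies of $Z$. We will use
$\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$, which follows from Jensen's inequality.

\begin{lemma}
\label{Lemma Order}If $F:\R^K\to\R$ is a maximum of finitely many affine
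functions, then $\E F(\bZ/\sqrt2)\le\E F(X_1,\dots,X_K)$.
\end{lemma}

\begin{proof}
Let $t\ge0$. We claim that $\E(Z-t)_+\le\E(\pm\sqrt2X-t)_+$ for both signs. If $a$
never exceeds $t$ the left side vanishes. Otherwise let $q$ be minimal with
$a(q)>t$. Since $a(q+j-1)\le a(jq)\le\sqrt j\,M_q$,
\begin{align*}
\E(Z-t)_+&\le\tfrac12\E(a(Q)-t)_+
=2^{-q}\sum_{j\ge1}2^{-j}\big(a(q+j-1)-t\big)\\
&\le2^{-q}(\sqrt2M_q-t)\le2^{-q}\,\E\max_{j\le2^q}(\pm\sqrt2X_j-t)
\le\E(\pm\sqrt2X-t)_+ .
\end{align*}
Both variables are centered and $Z$ is symmetric. So the claim with the minus
sign, and the identity $(x-t)_+=x-t+(t-x)_+$, give
$\E(Z-t)_+\le\E(\sqrt2X-t)_+$ also for $t<0$.

As a function of one coordinate, $F$ is an affine function plus a nonnegative
combination of functions $(x-t)_+$. We can therefore exchange the coordinates one
at a time.
\end{proof}

The decisive property of $\bZ$ is that a shift of length of order $a(p)$ is hard to
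detect, whatever its direction and whatever the dimension.

\begin{lemma}
\label{Lemma Shift}If $w\in\R^K$ and $\|w\|\le a(p)/32$, then for every Borel set
$D\subseteq\R^K$
\begin{equation*}
\Pr\{\bZ\in D\}\le\tfrac12+2^p\Pr\{\bZ-w\in D\}.
\end{equation*}
\end{lemma}

\begin{proof}
The density of $Z$ is $\rho=\sum_q2^{-q}\omega_q^2$, where
\begin{equation*}
\omega_q(x)=\sqrt{\frac3{2a(q)}}\Big(1-\frac{|x|}{a(q)}\Big)_+ .
\end{equation*}
Put $r_k=\sqrt{\rho(Z_k+w_k)/\rho(Z_k)}$. It suffices to show that
$\prod_kr_k^2\ge2^{-p}$ with probability at least $1/2$. Indeed, the intersection
of this event with $\{\bZ\in D\}$ has probability at most
$2^p\int_D\prod_k\rho(z_k+w_k)\,dz$.

The function $\omega_q$ vanishes outside $[-a(q),a(q)]$, and
$(\omega_q')^2=3/(2a(q)^3)$ almost everywhere inside. Since $\sqrt{\rho(x)}$ is a
weighted Euclidean norm of $(\omega_q(x))_q$, the triangle inequality gives
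\begin{equation*}
H_k:=\int\big(\sqrt{\rho(x+w_k)}-\sqrt{\rho(x)}\big)^2dx
\le\sum_q2^{-q}w_k^2\int(\omega_q')^2\le\frac{3w_k^2}{a(1)^2}.
\end{equation*}
As $a(p)^2\le p\,a(1)^2$, we have
\begin{equation}
\E(1-r_k)=\frac{H_k}2,\qquad\E(1-r_k)^2\le H_k,\qquad
H:=\sum_kH_k\le\frac{3p}{1024}.  \label{eq Hellinger}
\end{equation}
The same norm is monotone in each nonnegative coordinate, so
\begin{align}
\E Z_k^2(1-r_k)_+^2&\le\sum_q2^{-q}\int x^2
\big(\omega_q(x)-\omega_q(x+w_k)\big)_+^2dx\notag\\
&\le\sum_q2^{-q}\frac{3w_k^2}{2a(q)^3}\int_{-a(q)}^{a(q)}x^2dx=w_k^2 .
\label{eq weighted}
\end{align}
Let $\mathcal B$ be the event that for some $k$ both $r_k<1/2$ and $|Z_k|>a(p)/4$.
By (\ref{eq weighted}) and Markov's inequality,
$\Pr\mathcal B\le64\|w\|^2/a(p)^2\le1/16$.

We now bound $\rho$ from below. For $|y|\le a(p)/2$ let
$q=\max\{1,\lceil4py^2/a(p)^2\rceil\}$. Then $q\le p$, so
$a(q)\ge a(p)\sqrt{q/p}\ge2|y|$ and $\rho(y)\ge2^{-q}\cdot3/(8a(q))$. Since
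$\rho\le3/(2a(1))$ everywhere,
\begin{equation}
\ln\frac{\sup\rho}{\rho(y)}\le\ln\big(4\cdot2^q\sqrt q\big)\le3q
\le3+\frac{12py^2}{a(p)^2}.  \label{eq density}
\end{equation}
It follows that outside $\mathcal B$ we have for every $k$
\begin{equation*}
-2\ln r_k\le2(1-r_k)+T_k,\qquad
T_k:=12(1-r_k)^2+\frac{24p}{a(p)^2}\big(4Z_k^2(1-r_k)_+^2+w_k^2\big).
\end{equation*}
For $r_k\ge1/2$ this is a consequence of $-\ln r\le(1-r)+(1-r)^2$. For $r_k<1/2$ we
have $|Z_k+w_k|\le a(p)/2$, and we apply (\ref{eq density}) with $y=Z_k+w_k$,
together with $y^2\le2Z_k^2+2w_k^2$ and $1\le4(1-r_k)_+^2$.

Let $T=2|\sum_k(1-r_k)|+\sum_kT_k$. By independence, (\ref{eq Hellinger}) and
(\ref{eq weighted}),
\begin{equation*}
\E T\le H+2\sqrt H+12H+\frac{120p}{1024}
\le\Big(\frac{159}{1024}+\frac{\sqrt3}{16}\Big)p<0.27\,p .
\end{equation*}
Hence $\Pr\{\prod_kr_k^2<2^{-p}\}\le\Pr\mathcal B+\Pr\{T>p\ln2\}\le1/16+0.4<1/2$.
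\end{proof}

Now let $\mu$ be a probability measure on $\cS$ which charges every point. For
$s\in\cS$ and $j\in\mathbb Z$ define
\begin{equation*}
B_j(s)=\{u:d(s,u)\le2^j\},\qquad A_j(s)=B_{j+1}(s)\setminus B_j(s),\qquad
\pi_j(s)=\mu(B_j(s)).
\end{equation*}
Let $l_j(s)$ be the largest integer $l\ge1$ with $\mu(A_j(s))\ge2^l\pi_j(s)$, and
let $l_j(s)=0$ if there is none. Both sides of the contraction inequality will be
compared to the quantities
\begin{equation*}
\Gamma=\sum_s\mu(s)\sum_{j}2^ja(l_j(s)),\qquad
\Delta=a(1)\sum_{u,v}\mu(u)\mu(v)\,d(u,v).
\end{equation*}
We write $\mu(f)=\sum_s\mu(s)f(s)$.

\begin{proposition}
\label{Proposition Lower}If $\phi$ has values in $\R^K$, then for every
$f:\cS\to\R$
\begin{equation*}
\E\max_s\big(\langle\bX,\phi(s)\rangle+f(s)\big)-\mu(f)\ge
\max\Big\{\frac\Gamma{4000},\frac\Delta3\Big\}.
\end{equation*}
\end{proposition}

\begin{proof}
The bound $\Delta/3$ follows by averaging Lemma \ref{Lemma Two} over $u$ and $v$.
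For the other bound it suffices to prove, for every $f$, that
\begin{equation}
I:=\E\max_u\big(\langle\bZ,\phi(u)\rangle+f(u)\big)-\mu(f)\ge
\frac{3\,\Gamma}{8192}.  \label{eq lower Z}
\end{equation}
We can then apply this to $\sqrt2f$, divide by $\sqrt2$ and use Lemma
\ref{Lemma Order}, because $8192\sqrt2/3<4000$.

For $t>0$ and $y\in\R^K$ let $\hat u_t(y)$ be the first maximizer, in a fixed
ordering of $\cS$, of $\langle y,\phi(u)\rangle+f(u)-t\|\phi(u)\|^2/2$. Fix
$s\in\cS$ and $z\in\R^K$, and consider
\begin{equation*}
\Phi(t)=\max_u\Big(\langle z,\phi(u)-\phi(s)\rangle+f(u)-f(s)
-\frac t2\,d(u,s)^2\Big).
\end{equation*}
This function is piecewise affine, and it is nonnegative since $u=s$ is allowed.
Expanding the square shows that $\hat u_t(z+t\phi(s))$ attains the maximum, which
determines $\Phi'(t)$ for all but finitely many $t$. Therefore
\begin{equation*}
\Phi(0)\ge-\int_0^\infty\Phi'(t)\,dt
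=\frac12\int_0^\infty d\big(\hat u_t(z+t\phi(s)),s\big)^2dt .
\end{equation*}
Let $P_s$ be the law of $\bZ+t\phi(s)$ and
$D_s=\{y:d(\hat u_t(y),s)\le2^{j-1}\}$, where we suppress $t$ and $j$ in the
notation. Set $e_{j,t}=\sum_s\mu(s)P_s(D_s^c)$. We average the last display over $z$
and $s$, and use $x^2\ge\frac34\sum_j4^{j-1}1\{x>2^{j-1}\}$, to get
\begin{equation}
I\ge\frac38\sum_j4^{j-1}\int_0^\infty e_{j,t}\,dt .  \label{eq area}
\end{equation}

Fix $j$ and $t>0$, and let $G_{j,t}=\{s:2^{j+6}t\le a(l_j(s))\}$. If $s\in G_{j,t}$
and $v\in A_j(s)$, then $l_j(s)\ge1$ and $t\,d(s,v)\le a(l_j(s))/32$. Lemma
\ref{Lemma Shift} gives $P_s(D_s)\le\frac12+2^{l_j(s)}P_v(D_s)$. Moreover $D_s$ and
$D_v$ are disjoint, because $d(s,v)>2^j$. Averaging over $v\in A_j(s)$ and using the
definition of $l_j(s)$, we find
\begin{equation}
P_s(D_s)\le\frac12+\frac1{\pi_j(s)}\sum_{v\in\cS}\mu(v)P_v(D_s\setminus D_v).
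\label{eq testing}
\end{equation}
For each $y$ the set $\{s:y\in D_s\}$ has diameter at most $2^j$, so it is contained
in $B_j(s)$ for each of its members $s$. Thus
$\sum_s1_{D_s}(y)\mu(s)/\pi_j(s)\le1$. Multiplying (\ref{eq testing}) by $\mu(s)$
and summing over $G_{j,t}$ now yields
\begin{equation*}
\mu(G_{j,t})-e_{j,t}\le\tfrac12\mu(G_{j,t})+e_{j,t},
\end{equation*}
that is $e_{j,t}\ge\mu(G_{j,t})/4$. Finally
$\int_0^\infty\mu(G_{j,t})\,dt=2^{-j-6}\sum_s\mu(s)a(l_j(s))$, and substitution in
(\ref{eq area}) proves (\ref{eq lower Z}).
\end{proof}

\begin{proposition}
\label{Proposition Upper}Let $W$ be a centered process on $\cS$ such that
\begin{equation}
\|W(u)-W(v)\|_{L_p}\le a(p)\,d(u,v)\quad\text{for all }u,v,p. \label{eq moments}
\end{equation}
If $\sigma$ is a random point with law $\mu$, which may depend on $W$, then
$\E W(\sigma)\le48\,\Gamma+348\,\Delta$.
\end{proposition}

\begin{proof}
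Define the random variable
\begin{equation*}
Y=\sum_{u,v}\mu(u)\mu(v)\sum_{p\ge1}4^p\big(|W(u)-W(v)|-8a(p)d(u,v)\big)_+ .
\end{equation*}
Terms with $d(u,v)=0$ vanish almost surely. For the others we use
$(x-\lambda)_+\le x^p/\lambda^{p-1}$ and (\ref{eq moments}). With (\ref{eq growth})
this gives $\E Y\le8\Delta\sum_p2^{-p}\sqrt p\le12\Delta$.

Fix $s$ and drop it from the notation $B_j,A_j,\pi_j,l_j$. Let $p_j$ be the least
positive integer with $2^{-p_j}\le\pi_j$. The $\mu$-average of $W$ over $B_j$ equals
$W(s)$ almost surely for very negative $j$, and it equals $\mu(W)$ for large $j$. By
telescoping,
\begin{equation*}
W(s)-\mu(W)=\sum_j\frac1{\pi_j\pi_{j+1}}\sum_{u\in B_j}\sum_{v\in A_j}
\mu(u)\mu(v)\big(W(u)-W(v)\big),
\end{equation*}
where the terms with $v\in B_j$ have cancelled by antisymmetry. In the $j$-th term
we bound $W(u)-W(v)$ by $8a(p_j)d(u,v)$ plus the excess of $|W(u)-W(v)|$ over this
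level. We have $d(u,v)\le3\cdot2^j$, $1/(\pi_j\pi_{j+1})\le4^{p_j}$ and
$\mu(A_j)/\pi_{j+1}\le1-\pi_j$. The sets $A_j$ are disjoint, so each pair $(u,v)$
occurs at most once. Consequently
\begin{equation}
W(s)-\mu(W)\le24\sum_j2^ja(p_j)(1-\pi_j)+Y.  \label{eq chaining}
\end{equation}

It remains to pass from $p_j$ to $l_j$. The numbers $\beta_j=a(p_j)-a(1)$ are
nonnegative and bounded, and they vanish when $\pi_j\ge1/2$. From
$\mu(A_j)<2^{l_j+1}\pi_j$ we get $\pi_{j+1}\le2^{l_j+2}\pi_j$, and so
$p_j\le p_{j+1}+l_j+2$. If $\pi_j<1/2$ then $a(2)\le3a(1)(1-\pi_j)$. By
subadditivity of $a$ we thus have for all $j$
\begin{equation*}
\beta_j\le\beta_{j+1}+a(l_j)+3a(1)(1-\pi_j).
\end{equation*}
Multiply by $2^j$ and sum. Since
$\sum_j2^j\beta_{j+1}=\frac12\sum_j2^j\beta_j<\infty$, this term can be absorbed on
the left. With $a(p_j)(1-\pi_j)\le\beta_j+a(1)(1-\pi_j)$ we arrive at
\begin{equation*}
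\sum_j2^ja(p_j)(1-\pi_j)\le2\sum_j2^ja(l_j)+7a(1)\sum_j2^j(1-\pi_j).
\end{equation*}
The last sum equals $\sum_v\mu(v)\sum_{j:2^j<d(s,v)}2^j$, which is at most
$2\sum_v\mu(v)d(s,v)$. Insert these bounds in (\ref{eq chaining}), put $s=\sigma$
and take expectations. As $\E\mu(W)=0$, the result is
$\E W(\sigma)\le48\Gamma+336\Delta+12\Delta$.
\end{proof}

We can now treat a single term of the sum.

\begin{lemma}
\label{Lemma Key}Let $\cS$ be finite, $\phi:\cS\to V$ and $f:\cS\to\R$. Then
\begin{equation*}
\E\max_s\big(W(s)+f(s)\big)\le\E\max_s\big(C\langle\bX,\phi(s)\rangle+f(s)\big)
\end{equation*}
in each of the following cases.

(a) $W$ is centered and satisfies (\ref{eq moments}), and $C=2\cdot10^5$.

(b) $W=\epsilon\psi$ with $|\psi(u)-\psi(v)|\le d(u,v)$, and $C=1/\kappa_X$.
\end{lemma}

\begin{proof}
(a) Suppose first that $\phi$ has values in $\R^K$. Let $\sigma$ be the first
maximizer of $W+f$ and let $\mu$ be its law. Restricting $\cS$ to the support of
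$\mu$ preserves the left side and does not increase the right side. By Proposition
\ref{Proposition Upper} the left side is at most
\begin{equation*}
\mu(f)+48\Gamma+348\Delta\le\mu(f)+C\max\{\Gamma/4000,\Delta/3\}.
\end{equation*}
Proposition \ref{Proposition Lower}, applied to $f/C$, bounds this by the right
side.

For general $\phi$ fix $\lambda>1$. Since $\cS$ is finite, (\ref{eq moments})
remains true for all large $K$ when $\phi$ is replaced by the first $K$ coordinates
of $\lambda\phi$. Apply the case already proved, let $K\to\infty$ using convergence
in $L_1$, and then let $\lambda\to1$.

(b) Let $u$ maximize $\psi+f$ and let $v$ maximize $-\psi+f$. The left side equals
$(f(u)+f(v)+\psi(u)-\psi(v))/2$, which is at most $(f(u)+f(v)+d(u,v))/2$. Apply
Lemma \ref{Lemma Two} to $\phi/\kappa_X$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \protect\ref{Theorem Main}]
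By monotone convergence we may take $\cS$ finite. Choose the sequences
$\bX_i=(X_{ik})_k$ independent of $\Sigma_n$, where in (iii) the filtration is
generated by the $\epsilon_i$. For $0\le l\le n$ set
\begin{equation*}
E_l=\E\max_s\Big(\sum_{i\le l}W_i(s)+C\sum_{i>l}\langle\bX_i,\phi_i(s)\rangle
+f(s)\Big).
\end{equation*}
Let $l\ge1$ and condition on $\Sigma_{l-1}$ and $\bX_{l+1},\dots,\bX_n$. This fixes
all terms other than $W_l$, and the conditional law of $W_l$ almost surely satisfies
the relevant hypothesis of Lemma \ref{Lemma Key}. The lemma gives $E_l\le E_{l-1}$.
So $E_n\le E_0$, which is (\ref{eq main}) in the cases (i) and (iii). The upper
bound in (ii) follows from (i) by multiplying the $\phi_i$ by $\sup_pb(p)/a(p)$.
\end{proof}

\section{Two negative results}

We complete the proof of Theorem \ref{Theorem Main} by two examples with $f=0$.

\subsection{The growth function cannot be enlarged}

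Suppose that (\ref{eq main}) holds with a constant $C$ for all $b$-Lipschitz
processes, where $b(p)=\|\xi\|_{L_p}$. Fix $p$, choose $q\le p$ with
$a(p)=\sqrt{p/q}\,M_q$, and put $N=2^q$ and $k=\lceil p/q\rceil\le2p/q$.

A Hamming ball of radius $k$ in $\{1,\dots,N\}^{8k}$ has at most
$\binom{8k}kN^k\le(8e)^kN^k\le N^{6k}$ elements. Since $N^{2k}\ge4^p$, we can
greedily select a set $\cS$ of $4^p$ words at mutual distances greater than $k$. Let
$n=1$ and
\begin{equation*}
\phi_1(s)=\pm\frac1{\sqrt{2k}}\sum_{l=1}^{8k}e_{(l,s_l)},
\end{equation*}
where the $e_{(l,r)}$ are distinct coordinate vectors and the sign attains the
minimum in $M_q$. These points have mutual distances at least one, and
\begin{equation*}
\E\max_s\langle\bX,\phi_1(s)\rangle\le\sqrt{32k}\,M_q\le8a(p).
\end{equation*}
With independent copies $\xi_s$ of $\xi$, the process $W_1(s)=\xi_s/2$ is
$b$-Lipschitz. Hence $\E\max_s\xi_s\le16Ca(p)$. By symmetry
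$\E|\xi|\le2\E\max_s\xi_s$, and so
\begin{equation*}
\E\max_s|\xi_s|\le\E|\xi|+\E\big(\max_s\xi_s-\min_s\xi_s\big)\le64Ca(p).
\end{equation*}
Put $\tau_p=128Ca(p)$ and $\tau_0=0$. Markov's inequality gives
$(1-\Pr\{|\xi|>\tau_p\})^{4^p}\ge1/2$, whence $\Pr\{|\xi|>\tau_p\}\le4^{-p}$. This
holds for every $p$, so by Minkowski's inequality and (\ref{eq growth})
\begin{equation*}
b(p)\le\sum_{l\ge1}\tau_{lp}\Pr\{|\xi|>\tau_{(l-1)p}\}^{1/p}
\le\tau_p\sum_{l\ge1}\sqrt l\,4^{1-l}\le256\,C\,a(p).
\end{equation*}
This is the lower bound in (ii).

\subsection{The scalar constant cannot be reduced}

Take a unit vector $w\in V$, a real number $t$ and an even $n$. Let $\cS$ consist of
the $s\in\{-1,1\}^n$ with $\sum_is_i=0$, and put $\psi_i(s)=s_i$ and
$\phi_i(s)=s_iw$. Changing $|\sum_i\epsilon_i|/2$ signs turns $(\epsilon_i)$ into a
member of $\cS$, so
\begin{equation*}
\E\max_s\sum_i\epsilon_i\psi_i(s)\ge n-\E\Big|\sum_i\epsilon_i\Big|\ge n-\sqrt n .
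\end{equation*}
Since the $s_i$ sum to zero, we also have
\begin{equation*}
\E\max_s\sum_i\langle\bX_i,\phi_i(s)\rangle
=\E\max_s\sum_is_i\big(\langle\bX_i,w\rangle-t\big)
\le n\,\E|\langle\bX,w\rangle-t|.
\end{equation*}
Letting $n\to\infty$ we see that every admissible constant satisfies
$C\,\E|\langle\bX,w\rangle-t|\ge1$. The infimum over $w$ and $t$ gives
$C\ge1/\kappa_X$.

\end{document}
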